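# Optimum window shape of Savitzky-Golay filters with arbitrary order and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Savitzky-Golay (SG) filter of order $n$ fits a polynomial of degree $n$ to the samples in a window. The usual theory optimizes the size of a window of given shape. For a signal in $d$ variables with $L$ samples per unit volume, the mean square error (MSE) of smoothing is then at best of order $L^{-(2n+4)/(2n+4+d)}$. In this paper we minimize the MSE over all finite sets of samples. We consider stationary signals in white noise, with a power-law spectrum and more than $n+2$ derivatives. For $n\ge1$ and $d\le 2n+1$ we find the exact order of the minimum MSE for smoothing and, if $d\ge2$, for the first derivative. In smoothing, the usual rate is optimal if and only if $n(d-1)\le2$. In all the other cases the optimum window gains a power of $L$, and it must fill a fixed fraction of a thin plate, even for an isotropic signal. For infinitely smooth signals whose spectrum is bounded below near zero frequency, the minimum MSE in these cases is $L^{-2n/(2n+1)+o(1)}$, with an exponent independent of the dimension. The upper bounds hold in every dimension. The lower bounds extend to $d>2n+1$ under a dense sampling condition.

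## I. Introduction

The SG filter [1] estimates a signal, or one of its derivatives, from a polynomial fitted to noisy samples by least squares. For a time series the window is normally an interval. For images and volumes its shape must also be chosen, and the fit can be made on irregular sets of grid points [2].

Sadeghi and Behnia [3], building on Persson and Strang [4], gave a closed form for the best length of an interval. For even order $n$, the resulting MSE is of order $L^{-(2n+4)/(2n+5)}$. Choices of the length based on the data are studied in [5-6]. In $d$ dimensions the corresponding calculation for a window of fixed shape (see [7]) gives at best

$$\mathrm{MSE}\asymp L^{-\frac{2n+4}{2n+4+d}},\qquad(1)$$

however smooth the signal is. The work on optimal kernels and weights [8-10] concerns the constant in front of such rates. Evaluating a linear fit off centre gains one order of bias [11], and (1) already allows for this. An elliptical kernel can cancel the leading bias at a saddle point [12], but it must be matched to the Hessian at that point. The limit of growing order on a symmetric convex domain is described in [13]. To our knowledge, the smallest MSE that a filter of given order can reach over all windows has not been determined, even in order of magnitude.

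We determine this order for $n\ge1$ and $d\le 2n+1$, which covers all such filters for images and volumes. Let the signal have a power-law spectrum of smoothness $s>n+2$. If $n(d-1)\le2$, no window improves on (1). In particular, the interval of [3] has the optimal order. If $n(d-1)>2$, the minimum MSE is of the strictly smaller order

$$L^{-\frac{2s}{2s+d+(s-n-2)/n}}.\qquad(2)$$

Compared with the best rate $L^{-2s/(2s+d)}$ for unrestricted estimators [14], fixing the order thus costs exactly $(s-n-2)/n$ extra dimensions. As $s$ grows, the dimension disappears from (2). For example, a quadratic fit reaches $L^{-4/5+o(1)}$ on infinitely smooth signals in every dimension. For derivatives, a gain occurs at every order as soon as $d\ge2$. The windows that achieve these rates are the same at every point, and depend on the signal only through $s$.

The gain comes from the signs of the filter coefficients, which follow those of a polynomial of degree $n$. On a line this permits only $n$ sign changes. In higher dimensions the polynomial can vanish on $n$ nearby parallel hyperplanes. By choosing on which side of them the samples lie, one can produce any sign pattern along the hyperplanes. The filter then has arbitrarily high order in $d-1$ directions.

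Our lower bounds start from an idea of Korovkin [15], used for kernels with finitely many sign changes in [8] and [16]: test the filter on a function that has the same sign as its coefficients. We combine it with a grid version of the sublevel set inequality of Brudnyi and Ganzburg [17].

Section II gives the signal model. Section III constructs the flat windows. Section IV proves the lower bounds and the main theorems. Section V lists numerical values of the exponents, and section VI concludes.

## II. Signal model

We observe

$$x(t)=f(t)+z(t),\qquad t\in\delta\mathbb Z^d,$$

so that there are $L=\delta^{-d}$ samples per unit volume. The signal $f$ is stationary, with zero mean and covariance $\int e^{i\xi\cdot t}S(\xi)\,d\xi$. The noise $z$ is white, has zero mean and variance $\sigma^2$, and is uncorrelated with $f$. We choose the unit of amplitude so that $\sigma\ge1$, and put

$$\varepsilon=\sigma^2/L .$$

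The signal has *smoothness* $s$ if, for some positive $c_1$ and $c_2$,

$$c_1(1+|\xi|)^{-2s-d}\le S(\xi)\le c_2(1+|\xi|)^{-2s-d}.\qquad(3)$$

We always assume $s>n+2$. This says that $v_n=\int|\xi|^{2n+4}S(\xi)\,d\xi$, the signal parameter of [3], is finite. The signal is *infinitely smooth* if $S$ satisfies an upper bound as in (3) for every $s$ and is bounded below by a positive constant near the origin. A Gaussian spectrum is an example.

All results concern sufficiently small $\varepsilon$. Positive constants $c,C$, and those implied by $\asymp$, may depend on $n$, $d$, $s$ and $S$, but not on $\delta$, $\sigma$ or the window. Some lower bounds use the *dense sampling condition*

$$\delta\le\varepsilon^{1/(2n+1)}.\qquad(4)$$

Since $\delta^d\le\varepsilon$, this condition is automatic when $d\le2n+1$. It also holds in any dimension when $\delta\to0$ with $\varepsilon$ fixed.

**A review of SG filter**

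Let $\mathcal P_n$ be the real polynomials of total degree at most $n$, where $n\ge1$. By stationarity it is enough to consider the output at the origin. The quantity to be estimated is

$$Df=\frac{\partial^\nu f}{\partial t_d^\nu}(0),\qquad 0\le\nu\le n .$$

Smoothing is the case $\nu=0$. Whenever $\nu\ge1$ we assume $d\ge2$.

A *window* is a finite set $\Omega\subset\delta\mathbb Z^d$ on which no nonzero element of $\mathcal P_n$ vanishes identically. The filter applies $D$ to the least squares polynomial on $\Omega$. Its output is $\sum_t w(t)x(t)$, where $w=p$ on $\Omega$, $w=0$ elsewhere, and $p\in\mathcal P_n$ is determined by

$$\sum_{t\in\Omega}p(t)q(t)=Dq\qquad\text{for all }q\in\mathcal P_n.\qquad(5)$$

Taking $q=p$ shows that the noise gain $V=\sum w^2$ equals $Dp$, which extends Lemma 2 of [3]. The error is

$$\mathrm{MSE}=B^2+\sigma^2V,\qquad B^2=\int|E(\xi)|^2S(\xi)\,d\xi,\qquad(6)$$

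where $E(\xi)=\sum_t w(t)e^{i\xi\cdot t}-(i\xi_d)^\nu$. We write MMSE for the infimum of (6) over all windows.

In a *weighted* SG filter the squared residuals carry positive weights. Then $w$ is the product of the weight and a polynomial $p\in\mathcal P_n$. Formula (6) still holds, and so does the inequality $wp\ge0$.

The results depend on the sign of

$$\kappa=n(d-1)+(2n+1)\nu-2.\qquad(7)$$

We have $\kappa\le0$ exactly when $\nu=0$ and either $d=1$ or $(n,d)\in\{(1,2),(2,2),(1,3)\}$.

## III. SG filter with a flat window

In this section we build windows of thickness about $h$ in one direction and width about $R$ in the others. We first work in rescaled coordinates $y$, with $y_1$ as the thin direction. Put $J=\lfloor s\rfloor$ and

$$\mathcal Q=\mathcal P_{n+1}+\operatorname{span}\{y^\alpha:\ |\alpha|\le J,\ \alpha_1\le n-1\}.$$

Lemma 1 shows that a fit of degree $n$ can be exact on all of $\mathcal Q$.

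**Lemma 1**: There are $P\in\mathcal P_n$ and a smooth, compactly supported function $W$ with $0\le W\le1$ such that

$$\int P(y)W(y)q(y)\,dy=Dq\qquad\text{for all }q\in\mathcal Q.\qquad(8)$$

**Proof**

Take $P(y)=\prod_{k=1}^n(y_1+y_d+k)$, so that $DP>0$. As $W$ runs over the nonnegative smooth functions with compact support, the functionals $q\mapsto\int PWq$ form a convex cone in the finite-dimensional dual of $\mathcal Q$. Suppose that $D$ is not in this cone. By separation, there is a nonzero $q\in\mathcal Q$ with $Dq\le0$ and $\int PWq\ge0$ for all such $W$. Hence $Pq\ge0$ everywhere.

Since $P$ changes sign across each of its $n$ hyperplanes, $q$ vanishes on them. So $q=Pg$ for a nonzero polynomial $g\ge0$. The top homogeneous part of $Pg$ contains a monomial of total degree $n+\deg g$ with $\alpha_1\ge n$. Since $q\in\mathcal Q$, this forces $\deg g\le1$. A nonnegative affine function is constant, so $q$ is a positive multiple of $P$. Then $Dq>0$, a contradiction.

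Thus (8) holds for some $W\ge0$. Dividing $W$ by its maximum and multiplying $P$ by the same number gives $W\le1$. ∎

The next lemma replaces the weight $W$ by a set of grid points and bounds the cost function.

**Lemma 2**: Assume the upper bound in (3). Let $0<h\le R\le1$, with $h=R$ if $d=1$. Suppose that $N=LhR^{d-1}$ is sufficiently large and that $N\ge(R/h)^2$. Then there is a window, contained in a rotated box with sides $Ch,CR,\dots,CR$, for which

$$\mathrm{MSE}\le CR^{-2\nu}\Big(h^{2n}R^4+R^{2s}+\frac{\sigma^2}{N}\Big).\qquad(9)$$

**Proof**

Put $t=Ay$, where $A=U\operatorname{diag}(h,R,\dots,R)$ and $U$ is an orthogonal matrix that fixes the last coordinate vector.

*Step 1: orientation.* We choose $U$ so that, for each fixed smooth $g$ with compact support,

$$\sum_{t\in\delta\mathbb Z^d}g(A^{-1}t)=N\int g+O(\sqrt N).\qquad(10)$$

By Poisson summation, the left side equals $N\sum_{k\in\mathbb Z^d}\hat g(2\pi A^Tk/\delta)$. Write $k=(k',k_d)$, and let $A'$ be the upper left block of $A$ of size $d-1$. Then

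$$|\hat g(2\pi A^Tk/\delta)|\le C_g\,(1+|A'^Tk'|/\delta)^{-2d}\,(1+R|k_d|/\delta)^{-2d}.$$

Since $N\le(R/\delta)^d$, the sum of the last factor over $k_d\ne0$ is $O(N^{-2})$. This proves (10) for $d=1$.

For $d\ge2$, let $X=\sum_{k'\ne0}(1+|A'^Tk'|/\delta)^{-d}$. The average of the summand over $U$ is a nonincreasing function of $|k'|$. Comparing the sum with an integral, the average of $X$ is at most

$$C\int_{\mathbb R^{d-1}}(1+|A'^Tu|/\delta)^{-d}du\le\frac{C\delta^{d-1}}{hR^{d-2}}=CN^{-1+1/d}(R/h)^{1/d}\le CN^{-1/4}.$$

Choose $U$ with $X\le CN^{-1/4}$. Then $\sum_{k'\ne0}(1+|A'^Tk'|/\delta)^{-2d}\le X^2\le CN^{-1/2}$, and (10) follows.

*Step 2: selection of the samples.* Put each grid point $t$ in $\Omega$ independently, with probability $W(A^{-1}t)$. For $|\alpha|\le n+J$, (10) shows that $\sum_\Omega y^\alpha$ has mean $N\int Wy^\alpha+O(\sqrt N)$ and variance $O(N)$. By Chebyshev's inequality, there is a choice of $\Omega$ with

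$$\frac1N\sum_{t\in\Omega}y^\alpha=\int Wy^\alpha\,dy+O(N^{-1/2})\qquad\text{for all }|\alpha|\le n+J.\qquad(11)$$

The Gram matrix of $\mathcal P_n$ with weight $W$ is positive definite. So for large $N$ the set $\Omega$ is a window, and (5), (8) and (11) give

$$p(t)=\frac{\tilde P(y)}{NR^\nu},$$

where the coefficients of $\tilde P-P$ are $O(N^{-1/2})$. It follows that $V\le C/(NR^{2\nu})$ and $\sum|w|\le CR^{-\nu}$, and that

$$R^\nu\sum_t w(t)y^\alpha=\int PWy^\alpha\,dy+O(N^{-1/2})\qquad(|\alpha|\le J).$$

*Step 3: bias.* Let $\zeta=A^T\xi$, so that $|\zeta|\le R|\xi|$ and $|\zeta_1|\le h|\xi|$. For $R|\xi|\le1$, expand $e^{i\zeta\cdot y}$ to degree $J$. By (8), the monomials in $\mathcal Q$ contribute $O(N^{-1/2})$ to $R^\nu E(\xi)$. Every other monomial of degree at most $J$ has $\alpha_1\ge n$ and $|\alpha|\ge n+2$, and so $|\zeta^\alpha|\le|\zeta_1|^n|\zeta|^2$. Therefore

$$R^\nu|E(\xi)|\le C\big(N^{-1/2}+h^nR^2|\xi|^{n+2}+(R|\xi|)^{J+1}\big).$$

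For $R|\xi|>1$ we have $R^\nu|E(\xi)|\le C(R|\xi|)^\nu$. We square these bounds and integrate against $S$. Since $\nu<n+2<s<J+1$, we obtain

$$R^{2\nu}B^2\le C\big(N^{-1}+v_nh^{2n}R^4+R^{2s}\big).$$

Together with the bound on $V$ and $\sigma\ge1$, this proves (9). ∎

## IV. Optimum window for SG filter with arbitrary order

We now bound the MSE of an arbitrary window from below. Fix $\omega_0>0$ such that $S\ge c$ on $|\xi|\le\omega_0$. Let $\phi=\chi^2$, where $\hat\chi$ is smooth, even, nonnegative and supported in $|\xi|\le\omega_0/4$, and $\chi(0)=1$. Then $\phi$ decreases rapidly and $0\le\phi\le\phi(0)=1$. For a Schwartz function $g$, Fourier inversion and the Cauchy-Schwarz inequality give

$$\Big|\sum_t w(t)g(t)-Dg\Big|\le CB\Big(\int_{\operatorname{supp}\hat g}|\hat g|^2/S\Big)^{1/2}.\qquad(12)$$

As a first use of (12), we check the limit for windows of fixed shape. Let $\Omega$ be the set of grid points in $r\Omega_0$, where $\Omega_0$ is a fixed bounded open set with boundary of measure zero, $r\to0$ and $r/\delta\to\infty$. Riemann sums in (5) give $p(t)=(Lr^{d+\nu})^{-1}(P_0+o(1))(t/r)$ for a fixed $P_0\ne0$. Hence $\sigma^2V\asymp\varepsilon r^{-d-2\nu}$. The function $g=r^nP_0(t/r)\,t_1^2\,\phi(t)$ has $Dg=0$, and (12) gives $B\ge cr^{n+2-\nu}$. So, with a constant depending on $\Omega_0$,

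$$\mathrm{MSE}\ge c\,\varepsilon^{a_0},\qquad a_0=\frac{2(n+2-\nu)}{2n+4+d}.\qquad(13)$$

For a general filter, put $\lambda=\max_\alpha|\partial^\alpha p(0)|$. Let $j=2$ if $\nu$ is even and $j=1$ if $\nu$ is odd. Lemma 3 says that a filter with small bias must put much of its mass where $p$ is small.

**Lemma 3**: There are constants $c_0,C_0$ with the following property. Consider an SG filter, weighted or not, with $B\le b$. Suppose that either $\rho=1$ and $b\le c_0$, or the signal has smoothness $s$, $0<\rho\le1$ and $b\le c_0\rho^{s-\nu}$. Put

$$\psi(t)=\phi(t)\phi(t/\rho),\qquad G=\{t\in\delta\mathbb Z^d:\ |p(t)|\,|t|^j\le C_0b\lambda\}.$$

Then

$$\sum_{t\in G}|w(t)|\,|t|^\nu\psi(t)\ge\frac12.\qquad(14)$$

**Proof**

First take $g=t_d^\nu\psi/\nu!$ in (12). We have $Dg=1$ and $\|g\|_2\le C\rho^{\nu+d/2}$, and $\hat g$ is supported in $|\xi|\le\omega_0/\rho$. The right side of (12) is at most $Cb$ in the first case and at most $Cb\rho^{\nu-s}$ in the second. For small $c_0$, the sum in (14) taken over all $t$ is therefore at least $3/4$.

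Next take $g=p(t)|t|^{\nu+j}\phi(t)$. As $\nu+j$ is even, this is a polynomial times $\phi$. So $\hat g$ is supported in $|\xi|\le\omega_0$, and $\|g\|_2\le C\lambda$. Also $Dg=0$. Since $wp\ge0$, (12) gives

$$\sum_t|w|\,|p|\,|t|^{\nu+j}\phi\le Cb\lambda .$$

Because $\psi\le\phi$, the points outside $G$ contribute at most $C/C_0$ to the full sum. This is at most $1/4$ for large $C_0$. ∎

Lemma 4 counts the grid points at which a polynomial is small.

**Lemma 4**: Let $p\in\mathcal P_n$ be nonzero, $\tau>0$ and $r\ge\delta$. Let $Y$ be the set of grid points with $|t|\le r$ and $|p(t)|\le\tau$.

(a) For every $l>0$, all but at most $CLr^{d-1}(l+\delta)$ points of $Y$ satisfy $|\partial^\alpha p(t)|\le C\tau l^{-|\alpha|}$ for all $\alpha$.

(b) The number of points in $Y$ is at most $CLr^{d-1}(1+r)^2\big((\tau/\lambda)^{1/n}+\delta\big)$.

**Proof**

(a) Consider the nonzero vectors $v\in\{0,\dots,n\}^d$. For $1\le k\le n$, no nonzero form of degree $k$ vanishes on all of them. So the operators $(v\cdot\nabla)^k$ span all derivatives of order $k$.

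For each $v$, the grid points with $|t|\le r$ lie on at most $C(r/\delta)^{d-1}$ lines parallel to $v$. On each line, the set $\{|p|\le\tau\}$ has at most $n$ components. A component shorter than $l$ contains at most $l/\delta+1$ grid points. We discard all such points, at most $CLr^{d-1}(l+\delta)$ in total.

Each remaining point of $Y$ lies, for every $v$, on a segment of length $l$ parallel to $v$ on which $|p|\le\tau$. Markov's inequality for polynomials gives $|(v\cdot\nabla)^kp(t)|\le C\tau l^{-k}$, and (a) follows.

(b) Taylor expansion at $t$ shows that

$$\lambda\le C(1+|t|)^n\max_\alpha|\partial^\alpha p(t)|.\qquad(15)$$

Take $l=K(1+r)(\tau/\lambda)^{1/n}$ with a large constant $K$. If $l\le1$, a point that is not discarded in (a) would give $\lambda\le CK^{-n}\lambda<\lambda$. So every point is discarded, and the bound follows. If $l>1$, the whole ball contains at most $CLr^d\le CLr^{d-1}(1+r)l$ grid points. ∎

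Combining these two lemmas bounds the noise gain from below.

**Lemma 5**: Assume the hypotheses of Lemma 3.

(a) If $\kappa>0$ and $\rho\ge\delta$, then

$$1/V\le CL\rho^{2\nu+d-1}\big((b\rho^{-j})^{1/n}+\delta\big).$$

(b) If $\kappa\le0$, the filter is unweighted, $\rho=1$ and $r_1=b^{1/(n+2)}\ge\delta$, then

$$1/V\le CL(r_1^d+\delta\theta),$$

where $\theta=1$ for $d\ge2$ and $\theta=\log(2/r_1)$ for $d=1$.

**Proof**

(a) By (14) and the Cauchy-Schwarz inequality, $1/4\le V\sum_G|t|^{2\nu}\psi^2$. Divide the nonzero grid points into shells $r/2<|t|\le r$, with $r=2^k\delta$ and $k\ge0$. On the part of $G$ in such a shell, $|p|\le Cb\lambda r^{-j}$. By Lemma 4(b) and the rapid decrease of $\phi$, the shell contributes to the sum at most

$$CLr^{2\nu+d-1}\big((br^{-j})^{1/n}+\delta\big)(1+r/\rho)^{-Q},\qquad(16)$$

where $Q$ is as large as we wish.

The exponent $2\nu+d-1-j/n$ is positive. It equals $\kappa/n$ for $\nu=0$, and it is at least 1 for $\nu\ge1$. So the sum of (16) over the shells is at most a constant times its value at $r=\rho$. The origin contributes only if $\nu=0$, and then it adds $1\le L\rho^{d-1}\delta$. This proves (a).

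(b) Here $\nu=0$ and $j=2$. The points with $|w|>4V$ have $\sum|w|\le1/4$. Since $w=p$ on $\Omega$, (14) gives

$$\sum_{t\in G,\ |p(t)|\le4V}|p(t)|\,\psi(t)\ge\frac14 .$$

The ball $|t|\le r_1$ contributes at most $CVLr_1^d$ to this sum. Divide the rest into shells with $r=2^kr_1$, $k\ge1$, and define $r_0$ by $r_0^2=b\lambda/V$. The points of a shell that occur in the sum satisfy $|p|\le\tau=Cb\lambda/\max(r,r_0)^2$. By Lemma 4(b), they contribute at most

$$CVL\Big[b^{1/n}r^{\kappa/n}\min\big\{(r/r_0)^{2/n},(r_0/r)^2\big\}+\delta r^{d-1}(1+r)^{-Q}\Big].$$

Since $\kappa\le0$, we have $b^{1/n}r^{\kappa/n}\le b^{1/n}r_1^{\kappa/n}=r_1^d$. The minimum has a sum over the shells that is bounded independently of $r_0$. The last term in the brackets sums to at most $C\delta\theta$. This proves (b). ∎

We can now give the minimum MSE. For a signal of smoothness $s$, define

$$R=\varepsilon^{\frac1{2s+d+(s-n-2)/n}},\qquad h=R^{\frac{s-2}n},\qquad a_s=\frac{2(s-\nu)}{2s+d+(s-n-2)/n}.\qquad(17)$$

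Note that $h/R\to0$ as $\varepsilon\to0$.

**Theorem 1**: Let the signal have smoothness $s>n+2$, and let $\nu\in\{0,1\}$, with $d\ge2$ if $\nu=1$.

(a) If $\kappa\le0$, then $\mathrm{MMSE}\asymp\varepsilon^{a_0}$. This also holds for infinitely smooth signals.

(b) If $\kappa>0$, then $a_s>a_0$ and $\mathrm{MMSE}\le C\varepsilon^{a_s}$. If (4) holds, and in particular if $d\le2n+1$, then

$$\mathrm{MMSE}\asymp\varepsilon^{a_s},$$

and the lower bound holds for weighted filters as well.

**Proof**

(a) Put $r_1=\varepsilon^{1/(2n+4+d)}$. Lemma 2 with both lengths equal to $r_1$ has $N=\sigma^2r_1^{-2n-4}$. It gives $\mathrm{MSE}\le Cr_1^{2n+4}=C\varepsilon^{a_0}$.

For the lower bound, let $b=r_1^{n+2}$. A window with $B>b$ has $\mathrm{MSE}>\varepsilon^{a_0}$, so suppose that $B\le b$. We have $\delta\le\varepsilon^{1/d}=r_1^{1+(2n+4)/d}$. In each case listed after (7), this exponent is at least $d$, and it exceeds $d$ when $d=1$. Hence $\delta\le r_1$ and $\delta\theta\le Cr_1^d$. Lemma 5(b) gives $\sigma^2V\ge c\,\varepsilon r_1^{-d}=c\,\varepsilon^{a_0}$. Only the lower bound on $S$ near the origin was used.

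(b) With $u=s-n-2>0$, we can write

$$a_s=\frac{2(n+2-\nu)+2u}{(2n+4+d)+(2n+1)u/n}.$$

So $a_s$ is a weighted mean of $a_0$ and $2n/(2n+1)$, with positive weights. The inequality $2n/(2n+1)>a_0$ is equivalent to $\kappa>0$. Thus $a_s>a_0$.

The lengths in (17) satisfy

$$h^{2n}R^4=R^{2s},\qquad\varepsilon=h^{2n+1}R^{d+3},\qquad N=LhR^{d-1}=\sigma^2R^{-2s}.\qquad(18)$$

Also $R/h\le R^{-s}\le\sqrt N$. Lemma 2 gives $\mathrm{MSE}\le CR^{2s-2\nu}=C\varepsilon^{a_s}$. This upper bound is valid for every $\nu\le n$.

Now assume (4). By (18), $\delta\le hR^{(d+3)/(2n+1)}=o(h)$. As in (a), we may suppose that $B\le b=R^{s-\nu}$. Lemma 3 applies with $\rho=KR$ for a large constant $K$. Since $\nu\le1$, we have $j=2-\nu$, and so $bR^{-j}=h^n$. Lemma 5(a) gives $1/V\le CNR^{2\nu}$. Therefore $\sigma^2V\ge cR^{2s-2\nu}=c\,\varepsilon^{a_s}$. ∎

For infinitely smooth signals, the exponent depends neither on the dimension nor on the order of the derivative.

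**Theorem 2**: Let the signal be infinitely smooth, and let $d\ge2$, $0\le\nu\le n$ and $\kappa>0$. For every $\eta>0$,

$$\mathrm{MMSE}\le C_\eta\,\varepsilon^{\frac{2n}{2n+1}-\eta}.$$

If (4) holds, every SG filter of order $n$, weighted or not, has $\mathrm{MSE}\ge c\,\varepsilon^{\frac{2n}{2n+1}}$.

**Proof**

The upper bound $C\varepsilon^{a_s}$ holds for every $s>n+2$, and $a_s\to2n/(2n+1)$ as $s\to\infty$.

For the lower bound, we may suppose that $B\le b=\varepsilon^{n/(2n+1)}$. Condition (4) says that $\delta\le b^{1/n}$. Lemma 5(a) with $\rho=1$ gives $1/V\le CLb^{1/n}$. Hence $\sigma^2V\ge c\,\varepsilon b^{-1/n}=cb^2$. ∎

Finally, we show that the flat shape is necessary. Every window of optimal order has a substantial part in a plate with the dimensions (17).

**Theorem 3**: Assume the hypotheses of Theorem 1(b), including (4). For every $M\ge1$ there is a constant $C_M$ such that the following holds for small $\varepsilon$. If an SG filter, weighted or not, has $\mathrm{MSE}\le M\varepsilon^{a_s}$, then there is a hyperplane $\Pi$ for which the plate

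$$T=\{t\in\delta\mathbb Z^d:\ |t|\le C_MR,\ \operatorname{dist}(t,\Pi)\le C_Mh\}$$

satisfies

$$\sum_{t\in T}|w(t)|\,|t|^\nu\ge\frac14 .$$

Moreover, the window contains a fraction of the points of $T$, and these points carry a fraction of the noise gain $V$, both bounded below by a positive constant depending on $M$.

**Proof**

In this proof constants may depend on $M$. Apply Lemma 3 with $b=\sqrt M R^{s-\nu}$ and $\rho=KR$ for large $K$. By (18), $V\le M/(NR^{2\nu})$. So the contribution of a set $X\subset G$ to the sum (14) is at most

$$\Big(\frac M{NR^{2\nu}}\sum_{t\in X}|t|^{2\nu}\psi(t)^2\Big)^{1/2}.\qquad(19)$$

With $u=r/R$ and $\delta\le h$, the shell estimate (16) is at most

$$CNR^{2\nu}\big(u^{\kappa/n}+u^{2\nu+d-1}\big)(1+u)^{-Q}.$$

This decreases geometrically along the shells as $u\to0$ and as $u\to\infty$. Also $N\to\infty$, so the origin is negligible in (19). We can therefore fix $\eta>0$ such that the points of $G$ with $|t|<\eta R$ or $|t|>R/\eta$ contribute at most $1/8$ to (14).

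On the rest of $G$ we have $|p|\le C\lambda h^n$. Apply Lemma 4(a) with $r=R/\eta$ and $l=\eta'h$. It discards at most $CN(\eta'+\delta/h)$ points. Since $\delta=o(h)$, (19) shows that these contribute at most $1/8$ when $\eta'$ is a small enough constant.

The remaining points contribute at least $1/4$. They satisfy $|t|\le R/\eta$ and

$$|\partial^\alpha p(t)|\le C\lambda h^{n-|\alpha|}\qquad\text{for all }\alpha.$$

Apply (15) at one of these points. As $h\to0$, some derivative of $p$ of order exactly $n$ has modulus at least $c\lambda$. So for some $\alpha$ with $|\alpha|=n-1$, the affine function $\partial^\alpha p$ has a gradient of length at least $c\lambda$. Its modulus is at most $C\lambda h$ at all the remaining points. They therefore lie within $Ch$ of the hyperplane $\Pi=\{\partial^\alpha p=0\}$. Since $\psi\le1$, this proves the first claim.

The Cauchy-Schwarz inequality now gives

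$$\frac1{16}\le CR^{2\nu}\,\#(\Omega\cap T)\sum_{t\in T}w(t)^2 .$$

We also have $\#(\Omega\cap T)\le\#T\le CN$ and $\sum_Tw^2\le V\le M/(NR^{2\nu})$. The last two claims follow. ∎

## V. Numerical values

**Effect of the window shape**

Table 1 lists the exponent $a$ in $\mathrm{MSE}=L^{-a+o(1)}$ at fixed noise power. The entries come from (13) and from Theorems 1 and 2, and no simulation is involved. All rows have $d\le2n+1$.

Table 1: Exponents for windows of fixed shape and for the optimum window

| $d$ | $n$ | $\nu$ | Fixed shape (at best) | Optimum, $s=10$ | Optimum, infinitely smooth |
|---|---|---|---|---|---|
| 1 | 2 | 0 | 8/9 | 8/9 | 8/9 |
| 2 | 2 | 0 | 4/5 | 4/5 | 4/5 |
| 2 | 4 | 0 | 6/7 | 20/23 | 8/9 |
| 3 | 2 | 0 | 8/11 | 10/13 | 4/5 |
| 4 | 2 | 0 | 2/3 | 20/27 | 4/5 |
| 2 | 1 | 1 | 1/2 | 18/29 | 2/3 |
| 2 | 2 | 1 | 3/5 | 18/25 | 4/5 |
| 2 | 2 | 2 | 2/5 | at least 16/25 | 4/5 |

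Quadratic smoothing of images lies exactly on the border $\kappa=0$. Raising the order, adding a dimension or estimating a derivative makes a flat window better than every fixed shape. For the second directional derivative of an infinitely smooth image, the exponent doubles.

These are asymptotic statements. The windows of Lemma 2 are irregular subsets of a plate, and we have not estimated the sample size at which they overtake a ball.

**Deterministic signals**

Theorems 1 and 3 for finite $s$ also hold for the worst-case MSE at a point over the unit ball of the Hölder space $C^s(\mathbb R^d)$. In that setting, the right side of (12) is replaced by $B\|g\|_{C^s}$. The two test functions of Lemma 3 have norms at most $C\rho^{\nu-s}$ and $C\lambda$, as required. In Step 3 of Lemma 2 one expands $f$ in place of the exponential, with remainder $O(R^s)$. The rest of the proofs is unchanged.

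## VI. Conclusion

We have minimized the MSE of an SG filter of order $n\ge1$ over all windows. For power-law spectra of smoothness $s>n+2$, and for $d\le2n+1$ or dense sampling, we obtained the exact order of the minimum for smoothing and, when $d\ge2$, for the first derivative. The usual rate is optimal only for smoothing with $n(d-1)\le2$. In the other cases the optimum window concentrates on a thin plate and gains a power of the number of samples. For infinitely smooth signals the exponent is then $2n/(2n+1)$.

Three questions remain open: the sharp constants, the exact order for $\nu\ge2$ at finite smoothness, and whether condition (4) can be removed when $d>2n+1$.
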